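# Cloud Edges and the Spatial Spectrum of Temporal Residuals in Satellite Data Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STFIT method fills gaps in satellite images by predicting each pixel from its own time series and expanding the remaining error in spatial principal components. We ask what determines the eigenvalues $\omega_l$ of this expansion, with known model components and in the limit of fine pixels. Suppose that reflectance is mean-square Lipschitz in space and that a bounded number of noisy images is taken each year. Suppose also that the cloud masks are noninformative and i.i.d., with finite mean perimeter and no fixed edges. If the law of a mask is continuous in total variation under shifts, rotations and dilations, we prove that $l^{3/2}\omega_l$ converges to an explicit constant, determined by the temporal predictor and an affine perimeter of the cloud edges. Neither stationarity nor smooth cloud boundaries are required. Without the continuity assumption, the same constant gives a sharp upper bound on the eigenvalue tail, and discs of fixed radius show that the limit formula can fail. The results extend to a class of fractal masks and give lower bounds on imputation error.

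*Keywords and phrases:* Cloud cover, Functional principal components, Imputation, Random set, STFIT, Weyl law.

## 1. Introduction

Zhu, Zhu and Dai (2022) proposed Spatio-Temporal Functional Imputation Tools (STFIT) for filling the holes that clouds and sensor faults leave in satellite images. After the mean is removed, a temporal step predicts each pixel from the dates on which that pixel was clear, following Yao, Müller and Wang (2005). A spatial step then expands the temporal residual in the eigenfunctions of its covariance $G^{ST}$. The eigenvalues of $G^{ST}$ decide how many components are needed, and its smoothness decides the bias incurred in estimating it.

It is natural to regard $G^{ST}$ as a description of the ground. However, the temporal weights depend on which dates are clear, so they jump at the edge of every cloud seen during the year. *Is the spectrum used by the spatial step that of the ground, or that of the clouds?*

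Work on partially observed functional data (Kraus, 2015; Kneip and Liebl, 2020) expands the latent process, whose spectrum does not depend on the missingness. Descary and Panaretos (2019) study covariances with a rough component, but that component belongs to the signal. Our question arises because STFIT applies principal component analysis to the output of an earlier imputation.

The influence of boundaries on second moments is classical in scattering theory (Porod, 1951). For sets of finite perimeter, the perimeter can be recovered from the covariogram (Galerne, 2011) or from averages of the squared Fourier transform (Beretti and Gennaioli, 2024); see also Rataj (2015) and Iosevich, Merlo and Mourgoglou (2026). Such averages do not determine the eigenvalue asymptotics, as Proposition 2 below shows.

Exact eigenvalue asymptotics are known for stationary kernels with regular spectral densities (Widom, 1963) and for kernels with a homogeneous singularity on the diagonal (Birman and Solomyak, 1970, 1977). Recent developments include Sobolev (2022), Rozenblum and Tashchiyan (2022) and Ponge (2023). These results need regularity that finite mean perimeter does not supply. The covariance of a random set can even have singularities away from the diagonal that change the leading constant.

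We prove a Weyl law under assumptions on the geometry and the law of the clouds. Under the assumptions in the abstract, including continuity in total variation,

$$
\lim_{l\to\infty}l^{3/2}\omega_l=\frac1{4\sqrt2\,\pi^2}\Big\{\int_S\int_{\mathbb S}[\kappa(s)\rho(s,\theta)]^{2/3}\,d\theta\,ds\Big\}^{3/2}.\tag{1}
$$

Here $\rho(s,\theta)$ is the mean length density of cloud edges at location $s$ with normal $\theta$, and $\kappa(s)$ measures how much the temporal prediction changes when one date is gained or lost. The spatial correlation of the ground does not appear. To our knowledge, (1) is new in this generality even for the indicator function of a random set.

The proof applies a small random similarity to the field and then removes it. Random scaling and rotation have been used to suppress Fourier oscillations in stereology (Kiêu and Mora, 2006; Svane, 2014), and passing eigenvalue asymptotics to a limit is the method of Birman and Solomyak. The new steps show that one random similarity regularizes the covariance of a nonstationary field with rough edges, and that its removal is controlled by perimeter alone.

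Sections 2 and 3 describe the model and the imputation procedure. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. Conditions and proofs are in the Appendix.

## 2. Data Models

**2.1. Notations and Conventions.** We identify $\mathbb R^2$ with $\mathbb C$, write $z\cdot\theta$ for the Euclidean inner product, and equip the unit circle $\mathbb S$ with arc length. A *region* is a compact set whose boundary has area zero. A *similarity* is a map $\gamma s=as+b$ with $a,b\in\mathbb C$ and $a\ne0$. Fix $\alpha\in(0,1]$ and put $\beta=1+\alpha/2$. Clouds of finite perimeter correspond to $\alpha=1$. The constant $C$ may change from line to line.

For a random field $H$, let $\lambda_l(H;D)$ be the decreasing eigenvalues of the kernel $E[H(s)H(s')]$ on $L^2(D)$. Their tail is

$$
\tau_L(H;D)=\sum_{l>L}\lambda_l(H;D)=\min_{\dim\mathcal U\le L}E\operatorname{dist}^2_{L^2(D)}(H,\mathcal U).\tag{2}
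$$

Write $\Delta_H(s,z)=E\{H(s+z)-H(s)\}^2$. A Radon measure $M$ on $\mathbb R^2\times\mathbb S$, even in $\theta$, is an *edge measure* of $H$ if

$$
\lim_{r\downarrow0}r^{-\alpha}\int\chi(s)\Delta_H(s,rz)\,ds=\int\chi(s)|z\cdot\theta|^\alpha M(ds,d\theta)\tag{3}
$$

for all $z\in\mathbb R^2$ and $\chi\in C_c(\mathbb R^2)$.

**2.2. Observation Models.** We consider one year in the model of Zhu et al. (2022). The site $S$ is a closed rectangle. The pixels $s_1,\dots,s_m$ are the centers of congruent rectangular cells whose diameter tends to zero as $m\to\infty$. Reflectance is $X(s,t)=\mu(s,t)+R(s,t)$, where $R$ has mean zero. Images are taken on dates $T_1,\dots,T_N$, and

$$
Y_{jk}=X(s_k,T_j)+\epsilon_{jk}
$$

is recorded when $s_k$ lies in the clear set $O_j$. The errors are i.i.d. with mean zero and variance $\sigma^2$.

The masks $O_j$ are i.i.d. copies of a random set $O\subset\mathbb R^2$. We write $M$ for the edge measure of $1_O$ and $\rho$ for the density of its absolutely continuous part. If $O$ has locally finite mean perimeter, $M$ exists with $\alpha=1$. It is the mean boundary length, recorded by position and unoriented normal (Lemma 4).

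## 3. Imputation procedure

Fix a target time $t$ and a region $D\subset S$ on which no image is available at that time. The dates $T_j$ are the other acquisitions of the year. We treat the mean and covariance as known and do not truncate the temporal step.

**3.1. Temporal step.** Let $G_s(u,u')=E[R(s,u)R(s,u')]$. For a set $J$ of date indices, the best linear prediction weights and the signal part of the prediction error are

$$
w_J(s)=\{G_s(T_J,T_J)+\sigma^2I\}^{-1}G_s(T_J,t),\qquad
v_J(s)=R(s,t)-w_J(s)^\top R(s,T_J),\tag{4}
$$

with $v_\emptyset(s)=R(s,t)$. Let $J(s)=\{j:s\in O_j\}$ and $F(s)=v_{J(s)}(s)$. Denote the temporal predictor by $\tilde X^T$. The temporal residuals $V(s_k)=X(s_k,t)-\tilde X^T(s_k,t)$ satisfy

$$
E[V(s_k)V(s_{k'})]=G^{ST}(s_k,s_{k'})+\nu(s_k)1\{k=k'\},\tag{5}
$$

where $G^{ST}(s,s')=E[F(s)F(s')]$ and $\nu(s)=\sigma^2E|w_{J(s)}(s)|^2$. Thus $G^{ST}$ is the spatial covariance of Zhu et al. (2022) with its nugget separated. We define the *temporal sensitivity*

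$$
\kappa(s)=E\sum_{j=1}^N\{v_{J(s)\cup\{j\}}(s)-v_{J(s)\setminus\{j\}}(s)\}^2.
$$

The term with $j=1$ and all other dates cloudy shows when $\kappa(s)>0$. It suffices that $P(s\in O)<1$ and that, with positive probability, $N\ge1$ and $G_s(T_1,t)\neq0$.

**3.2. Spatial step.** The final imputation has the form

$$
\hat X(s_k,t)=\tilde X^T(s_k,t)+\sum_{l=1}^L\zeta_l\psi_l(s_k).\tag{6}
$$

In STFIT, the $\psi_l$ are eigenfunctions of $G^{ST}$ and the $\zeta_l$ are predicted scores. We write $\omega_l(D)=\lambda_l(F;D)$ and $\tau_L(D)=\tau_L(F;D)$. The eigenvalues in (1) are $\omega_l(S)$.

## 4. Theory

Conditions (C1)–(C5) are listed in Appendix A.2. Condition (C1) specifies the sampling model. Condition (C2) asks the ground to be smoother than the masks, and holds if $R$ is mean-square Lipschitz in $s$, uniformly in time. Condition (C3) excludes edges at fixed locations. Condition (C4) asks for an edge measure and holds with $\alpha=1$ whenever the mean perimeter is locally finite. Condition (C5) is continuity of the mask law under similarities.

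**Proposition 1.** *Suppose that (C1)–(C4) hold. On the interior $S^\circ$, the field $F$ has edge measure $\kappa M$. Let $K$ be a bounded, symmetric, compactly supported density on $\mathbb R^2$, and put*

$$
G_h(s,s')=\iint K(u)K(u')G^{ST}(s+hu,s'+hu')\,du\,du'.
$$

*If $\int_{S^\circ\times\mathbb S}\kappa\,dM>0$, there are a compact set $S_0\subset S^\circ$ and $c>0$ such that, for all small $h$,*

$$
\sup_{s\in S_0}|G_h(s,s)-G^{ST}(s,s)|\ge ch^\alpha .
$$

Averaging over the clouds therefore leaves a cusp on the diagonal. The uniform bias term $h_S^2$ in Theorem 2 of Zhu et al. (2022) comes from a Taylor expansion of $G^{ST}$. In the setting of Proposition 1, no smoothness assumption on $X$ can justify that expansion on the diagonal.

For an integrable $f\ge0$, define

$$
\mathcal W(f;D)=4\pi\,\Gamma(1+\alpha)\sin\frac{\pi\alpha}2\,\Big\{\frac1{8\pi^2}\int_{D\times\mathbb S}f^{1/\beta}\,ds\,d\theta\Big\}^{\beta},
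$$

and let $W(D)=\mathcal W(\kappa\rho;D)$.

**Theorem 1.** *Suppose that (C1)–(C5) hold. For every region $D\subset S$,*

$$
\lim_{l\to\infty}l^{\beta}\omega_l(D)=W(D).\tag{7}
$$

For masks of locally finite mean perimeter, (7) with $D=S$ is (1). In that case (C5) makes $M$ absolutely continuous, so $W(D)>0$ exactly when $\int_{D\times\mathbb S}\kappa\,dM>0$.

The integral $\int\rho(s,\theta)^{2/3}d\theta$ is the affine perimeter of the symmetric convex set with radius of curvature $\rho(s,\cdot)$. By Hölder's inequality, isotropic clouds are the most costly for a given length of edge. For stationary isotropic clouds with mean perimeter $\Lambda$ per unit area,

$$
W(D)=\frac{\Lambda}{4\pi^{3/2}}\Big(\int_D\kappa^{2/3}\Big)^{3/2}.
$$

The next theorem does not need (C5).

**Theorem 2.** *Suppose that (C1)–(C4) hold, and let $D\subset S$ be a region. Then*

$$
\limsup_{L\to\infty}L^{\alpha/2}\tau_L(D)\le\frac2\alpha W(D).\tag{8}
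$$

*If also $\Delta_{1_O}(s,z)\le C|z|^\alpha$ for $s\in S$ and $\int_{D^\circ\times\mathbb S}\kappa\,dM>0$, then*

$$
\liminf_{L\to\infty}L\,\tau_L(D)>0.\tag{9}
$$

By Theorem 1, (8) holds with a limit and with equality under (C5). The order in (9) is attained in Section 5.3. Only the absolutely continuous part of $M$ enters (8).

For the consequences for imputation, let

$$
\mathcal R_m=\frac{|S|}m\sum_{s_k\in D}E\{\hat X(s_k,t)-X(s_k,t)\}^2.
$$

**Corollary 1.** *Suppose that (C1)–(C4) hold.*

*(a) Let the functions $\psi_l$ in (6) be deterministic, or independent of all variables of the current year. The scores may be arbitrary. Then, for each $L$,*

$$
\liminf_{m\to\infty}\mathcal R_m\ge\int_D\nu+\tau_L(D).
$$

*Under (C5), $\tau_L(D)=\{2W(D)/\alpha+o(1)\}L^{-\alpha/2}$.*

*(b) Let $n_0$ bound $N$. There is a subspace $\mathcal U$ of dimension at most $(n_0+1)L$, determined by the dates and masks, such that*

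$$
E\operatorname{dist}^2_{L^2(D)}(F,\mathcal U)\le C\sup_u\tau_L(R(\cdot,u);D).
$$

When $\alpha=1$, (C5) holds and $W(D)>0$, halving the truncation error asymptotically takes four times as many components, however smooth the ground is. Part (b) shows that a basis adapted to the observed masks recovers the approximation rate of the ground.

**Remark.** The proofs of Proposition 1 and Theorems 1 and 2 use two facts about the fields $v_J$: they are independent of the masks, and they satisfy (11) below. These results therefore also cover an independent random target time, as used when covariances are pooled over a time window. Taking $N=1$, $v_\emptyset=0$ and $v_{\{1\}}=1$ gives them for $F=1_O$, with $\kappa=1$.

## 5. Examples

**5.1. Clouds of random position, size and orientation.** Condition (C5) holds in each of the following cases.

1. $O=gO_0$, where the similarity $g$ has a conditional density given the random set $O_0$.
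2. $O$ is the complement of a Poisson union of grains $gA$, whose intensity is absolutely continuous in $g$ given the shape $A$. The mean number of grains meeting each ball is finite.
3. $O$ is a stationary isotropic set dilated by an independent factor that has a density.

Each case follows from the continuity of group translations in $L^1$. The second also uses that the total variation distance between finite Poisson processes is at most the $L^1$ distance between their intensities. The densities need no smoothness.

**5.2. Fractal clouds.** Let $\alpha<1$ and remove from the plane Poisson discs with intensity $r^{\alpha-3}\,dx\,dr$, where $x$ is the center and $r\in(0,1]$ the radius. A point is clear with probability $p=e^{-\pi/\alpha}$. Writing $B_r$ for a disc of radius $r$,

$$
\Delta_{1_O}(s,z)=2p\Big[1-\exp\Big\{-\int_0^1|B_r\setminus(B_r+z)|\,r^{\alpha-3}dr\Big\}\Big]\sim c|z|^\alpha .
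$$

The integral of $|1_O(s+z)-1_O(s)|$ over a ball is at most $C\sum_i\min(r_i^2,r_i|z|)$, summed over nearby discs. This sum has mean $O(|z|^\alpha)$ and variance $O(|z|^2)$. Hence (C3) and (C4) hold with constant $\rho>0$. After an independent dilation uniform on $[1,2]$, (C5) holds too. Every exponent $\beta\in(1,3/2)$ thus occurs in Theorem 1.

**5.3. Stripes.** Idealize scan line gaps as periodic vertical stripes with a uniform random offset. Then $\alpha=1$ and $M$ is carried by two directions, so $W(D)=0$.

Suppose that $N\ge1$ and $R(s,t)=Z$, a single variable of unit variance. Then $F$ depends only on the horizontal coordinate, and averaging over $L$ vertical strips gives $\tau_L(S)=O(L^{-1})$. By (9), this order is exact.

**5.4. Discs of fixed radius.** Smooth boundaries, homogeneity and isotropy on the site cannot replace (C5).

**Proposition 2.** *Let $S=[0,1]^2$, $N=1$ and $R(s,t)=Z$ as above. Let $O$ be the complement of a disc of fixed radius $r<1$ with center uniform on $[-1,2]^2$. Then (C1)–(C4) hold with $\alpha=1$, and*

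$$
\limsup_{r\downarrow0}\ \limsup_{l\to\infty}\frac{l^{3/2}\omega_l(S)}{W(S)}\le\Big\{\frac1{2\pi}\int_0^{2\pi}(1-\sin x)^{2/3}dx\Big\}^{3/2}<1.
$$

The constant is about $0.883$, so (7) fails for every sufficiently small fixed radius. It holds if the radius is drawn independently from any density on $(0,1)$, however concentrated.

## 6. Discussion

Under the conditions of Theorem 1 with $W(D)>0$, the clouds set the decay of the spatial spectrum. The ground enters the leading constant only through its temporal covariance at single locations.

The contrast is clearest when $R(s,t)=Z$. If a fixed positive area of the target image is clear, averaging its centered pixels fills the gap with mean squared error $O(1/m)$. The two-step procedure remains subject to Corollary 1(a). Zhu et al. (2022) found a spatial-only method slightly better than STFIT at one of their sites. Our example shows that this ordering can occur without estimation error, although we do not claim that it explains their data.

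The analysis has limitations. It concerns population quantities and lets $m\to\infty$ before $L\to\infty$. Proposition 1 treats smoothing bias rather than the full covariance estimator. Corollary 1(b) treats approximation and does not address prediction of the scores. Finally, (C5) is sufficient for (7), and we have not found a necessary and sufficient condition.

## APPENDIX A: THEORETICAL RESULTS

### A.1. Definition of the Extended and Randomized Fields

Take masks $O_1,\dots,O_{n_0}$ regardless of $N$, and interpret $v_J$ as $v_{J\cap\{1,\dots,N\}}$. The family $(v_J)$ is then independent of the masks. Extend each $v_J$ to the plane by composing it with the nearest-point projection onto $S$. Then multiply it by a smooth compactly supported function equal to one on $S$. This extends $F$ and $\kappa$ with compact support.

For fields supported in a fixed ball, define the seminorm

$$
[H]^2=\limsup_{z\to0}|z|^{-\alpha}\int\Delta_H(s,z)\,ds.
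$$

For $0<\eta\le1/2$, let $\gamma s=as+b$ be a random similarity independent of everything else. Its coefficients have a smooth density $\varphi(a,b)$ supported in $\{|a-1|\le\eta,\ |b|\le\eta\}$. Put $F_\eta(s)=F(\gamma s)$. With $M_F=\kappa M$, define a measure $M_\eta$ by

$$
\int g\,dM_\eta=E\int|a|^{\alpha-2}g(\gamma^{-1}x,\bar a\theta/|a|)\,M_F(dx,d\theta).\tag{10}
$$

### A.2. Technical Conditions

All fields, including $1_O$, are jointly measurable. Laws of sets are laws of their indicators in $L^1_{\rm loc}$.

**(C1)** $N\le n_0$ for a constant $n_0$, and $\sigma^2>0$. The process $R$, the design $(N,T_1,\dots,T_N)$, the i.i.d. masks and the errors are independent.

**(C2)** $\sup_{s,u}ER(s,u)^2<\infty$ and, as $r\downarrow0$,
$$
\sup_u\sup_{|s-s'|\le r}E\{R(s,u)-R(s',u)\}^2=o(r^\alpha).
$$

**(C3)** $q(s,z):=P\{1_O(s+z)\ne1_O(s)\}\to0$ as $z\to0$, locally uniformly in $s$.

**(C4)** The field $1_O$ has an edge measure $M$. For each ball $B$, the variables
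$$
Q_z(O)=|z|^{-\alpha}\int_B|1_O(s+z)-1_O(s)|\,ds,\qquad0<|z|\le1,
$$
are uniformly integrable.

**(C5)** For each ball $B$, the law of $(gO)\cap B$ converges in total variation to that of $O\cap B$ as the deterministic similarity $g$ tends to the identity.

### A.3. Proofs of the Main Results

The proofs use four lemmas, stated at the end of this subsection.

**Proof of Proposition 1.** By (C2) and the Cauchy–Schwarz inequality, $G_s(u,u')$ is bounded and has modulus of continuity $o(r^{\alpha/2})$ in $s$, uniformly in the dates. The inverse in (4) has norm at most $\sigma^{-2}$, so $w_J$ inherits both properties. Consequently

$$
\sup_{J,s}Ev_J(s)^2<\infty,\qquad\sup_J\sup_{|s-s'|\le r}E\{v_J(s)-v_J(s')\}^2=o(r^\alpha).\tag{11}
$$

Put $H_z(s)=v_{J(s+z)}(s)-v_{J(s)}(s)$. By (11),

$$
\sup_sE\{F(s+z)-F(s)-H_z(s)\}^2=o(|z|^\alpha).\tag{12}
$$

Write $q=q(s,z)$ and $p(s)=P(s\in O)$. Two or more masks change between $s$ and $s+z$ with probability $O(q^2)$. A given mask changes with probability $q$. Each of the others is independently clear at both points with probability $p(s)+O(q)$, and cloudy at both with probability $1-p(s)+O(q)$. Summing over the mask that changes gives

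$$
EH_z(s)^2=\kappa(s)q(s,z)+O\{q(s,z)^2\}.\tag{13}
$$

By (C3) and (11), $p$, $\kappa$ and $G^{ST}$ are continuous. By (C3) and (C4), $\int_Bq=O(|z|^\alpha)$ and $\int_Bq^2=o(|z|^\alpha)$ on every ball. Thus (12), (13) and the Cauchy–Schwarz inequality give

$$
\int|\Delta_F(s,z)-\kappa(s)q(s,z)|\,ds=o(|z|^\alpha).
$$

Since $q=\Delta_{1_O}$, the extended field satisfies $[F]<\infty$ and has edge measure $M_F$.

Now let $d(s)=G^{ST}(s,s)$. Polarization gives

$$
G_h(s,s)=\int K(u)d(s+hu)\,du-\frac12\iint K(u)K(u')\Delta_F(s+hu,h(u'-u))\,du\,du'.
$$

Integrate against a nonnegative $\chi\in C_c^\infty(S^\circ)$ with $\int\chi\,dM_F>0$. Moving the convolution onto $\chi$ shows that the first term contributes $\int\chi d+O(h^2)$. By (3), uniform continuity of $\chi$ and dominated convergence,

$$
h^{-\alpha}\int\chi(s)\{d(s)-G_h(s,s)\}\,ds\to\frac12\int\chi(s)\iint K(u)K(u')|(u'-u)\cdot\theta|^\alpha\,du\,du'\,M_F(ds,d\theta).
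$$

The limit is positive, which proves the claim with $S_0=\operatorname{supp}\chi$. $\square$

**Proof of Theorem 1.** We construct a copy of $F$ that is close to $F_\eta$ in the seminorm $[\cdot]$. Choose a ball $B$ containing the unit neighborhoods of the supports of all $v_J$ and $v_J\circ\gamma$.

A change of variables bounds $Q_z(\gamma^{-1}O_j)$ by a constant times $Q_{az}(O_j)$, computed on a larger ball. Since $\gamma$ is independent of the masks, these variables are uniformly integrable over $0<|z|\le1/2$ and $\eta\le1/2$.

Let $F'(s)=v_{J(\gamma s)}(s)$, the field in which only the clouds are moved. Then $F_\eta(s)-F'(s)=u_{J(\gamma s)}(s)$, where $u_J=v_J\circ\gamma-v_J$. Conditionally on $\gamma$, the $u_J$ are independent of the masks and satisfy (11) uniformly in $\gamma$. Their conditional second moments are at most a deterministic $\delta_\eta\to0$. Splitting increments as in (12) gives

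$$
[F_\eta-F']^2\le4\delta_\eta\limsup_{z\to0}\sum_jEQ_z(\gamma^{-1}O_j)\longrightarrow0\qquad(\eta\to0).
$$

Given $\gamma$, the sets $\gamma^{-1}O_j$ are independent. By (C5), their joint law on $B$ therefore approaches that of $(O_j)_j$ in total variation. A maximal coupling, made independently of $(v_J)$, gives masks $(O_j'')_j$ with the original joint law on $B$. They agree there with $(\gamma^{-1}O_j)_j$ outside an event $\mathcal E$ whose probability tends to zero.

Let $F''$ be built from $(v_J)$ and $(O''_j)$. It has the law of $F$, and $F'-F''=1_{\mathcal E}F'-1_{\mathcal E}F''$. The same splitting and uniform integrability give

$$
[F'-F'']^2\le C\limsup_{z\to0}\sum_jE\big[1_{\mathcal E}\{Q_z(\gamma^{-1}O_j)+Q_z(O_j'')\}\big]\longrightarrow0.
$$

Hence $d_\eta:=[F_\eta-F'']\to0$.

The numbers $\lambda_l(H;D)^{1/2}$ are the singular values of the map $f\mapsto\int_DHf$ from $L^2(D)$ to $L^2(P)$. This map is linear in $H$, so Ky Fan's inequality gives

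$$
\lambda_{l+k-1}(H_1+H_2;D)^{1/2}\le\lambda_l(H_1;D)^{1/2}+\lambda_k(H_2;D)^{1/2}.
$$

Apply this in both directions between $F''$ and $F_\eta$, with $k=\lceil xl\rceil$ and $x>0$. Write $W_\eta=\mathcal W(\rho_\eta;D)$. Lemmas 1 and 2 yield

$$
\begin{aligned}
\limsup_l\{l^\beta\omega_l(D)\}^{1/2}&\le(1+x)^{\beta/2}\big(W_\eta^{1/2}+Cx^{-\beta/2}d_\eta\big),\\
W_\eta^{1/2}&\le(1+x)^{\beta/2}\big(\liminf_l\{l^\beta\omega_l(D)\}^{1/2}+Cx^{-\beta/2}d_\eta\big).
\end{aligned}
$$

Let $\eta\to0$, using Lemma 3, and then let $x\to0$. $\square$

**Proof of Theorem 2.** Let $D_\delta$ be the closed $\delta$-neighborhood of $D$. It is a region for all but at most countably many $\delta$. For small $\eta$, we always have $\gamma D_\delta\supset D$.

Let $\mathcal U\subset L^2(D_\delta)$ have dimension at most $L$. Since $F$ is independent of $\gamma$, (2) gives

$$
E\big[\operatorname{dist}^2_{L^2(D_\delta)}(F_\eta,\mathcal U)\mid\gamma\big]
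=|a|^{-2}E\big[\operatorname{dist}^2_{L^2(\gamma D_\delta)}(F,\mathcal U\circ\gamma^{-1})\mid\gamma\big]\ge\frac{\tau_L(D)}{(1+\eta)^2}.
$$

Thus $\tau_L(D)\le(1+\eta)^2\tau_L(F_\eta;D_\delta)$. Summing the asymptotics in Lemma 2,

$$
\limsup_LL^{\alpha/2}\tau_L(D)\le\frac2\alpha(1+\eta)^2\,\mathcal W(\rho_\eta;D_\delta).
$$

Letting $\eta\to0$, using Lemma 3, and then $\delta\to0$ proves (8).

For (9), choose $\chi\in C_c(D^\circ)$ with $0\le\chi\le1$ and a unit vector $u$ such that $c_0=\int\chi|u\cdot\theta|^\alpha dM_F>0$. Put $D_0=\operatorname{supp}\chi$ and $z=hu$. By (13),

$$
E\int_{D_0}H_z^2\ge\{c_0+o(1)\}h^\alpha.
$$

On $D_0$, the field $H_z$ vanishes outside $A=\{s\in D_0:J(s+z)\ne J(s)\}$, and $|A|\le h^\alpha\sum_jQ_z(O_j)$. Let $\mathcal E=\{|A|\le C_1h^\alpha\}$. By (C4), a large fixed $C_1$ ensures

$$
E\Big[1_{\mathcal E^c}\int_{D_0}H_z^2\Big]\le CE[1_{\mathcal E^c}|A|]\le c_0h^\alpha/4.
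$$

So the second-moment operator of $1_{\mathcal E}H_z$ on $D_0$ has trace at least $c_0h^\alpha/2$ for small $h$. Its norm is at most $C_2h^{2\alpha}$. Indeed, for $\|f\|=1$, the Cauchy–Schwarz inequality on $A$ and the assumed bound on $q$ give

$$
E\Big[1_{\mathcal E}\Big(\int_{D_0}H_zf\Big)^2\Big]\le C_1h^\alpha\int_{D_0}f^2\,EH_z^2\le C_2h^{2\alpha}.
$$

Choosing $h^\alpha=c_0/(4C_2L)$ yields

$$
\tau_L(H_z;D_0)\ge\tau_L(1_{\mathcal E}H_z;D_0)\ge c_0h^\alpha/4.
$$

For small $h$, the map $f\mapsto f(\cdot+z)-f$ from $L^2(D)$ to $L^2(D_0)$ has norm at most two. By (2) and (12),

$$
2\tau_L(D)^{1/2}\ge\tau_L(H_z;D_0)^{1/2}-o(h^{\alpha/2}),
$$

which proves (9). $\square$

**Proof of Corollary 1.** (a) Condition on the $\psi_l$. By the discrete form of (2), $\mathcal R_m$ is at least the trace, less the $L$ largest eigenvalues, of $|S|/m$ times the matrix (5) restricted to $D$.

The functions $G^{ST}$ and $\nu$ are continuous, so the trace converges to $\int_D\{G^{ST}(s,s)+\nu(s)\}ds$. The scaled nugget matrix has norm $O(1/m)$. The remaining matrix, viewed as a piecewise constant kernel, converges to $G^{ST}1_{D\times D}$ in Hilbert–Schmidt norm. Hence the $l$th eigenvalue converges to $\omega_l(D)$, which gives the bound. The last assertion follows by summing (7).

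(b) Let $e_{u,1},\dots,e_{u,L}$ be leading eigenfunctions of $R(\cdot,u)$ on $D$. Let $w_j(s)$ be the weight of date $j$ in $w_{J(s)}(s)$, set to zero if that date is unobserved. Take $\mathcal U$ to be the span of the functions $e_{t,l}$ and $w_je_{T_j,l}$. In

$$
F=R(\cdot,t)-\sum_jw_jR(\cdot,T_j),
$$

replace each image by its $L$-term expansion. The result lies in $\mathcal U$. The error bound follows because the weights are bounded and $R$ is independent of the dates. $\square$

**Proof of Proposition 2.** Conditions (C1)–(C3) are immediate, and Lemma 4 gives (C4). On $S$ we have $\kappa=(1+\sigma^2)^{-2}$ and $\rho=r/9$. Moreover,

$$
G^{ST}(s,s')=\text{const}+\kappa\,g(s-s')/9,\qquad g(z)=|B_r\cap(B_r+z)|.
$$

The constant has rank one and can be ignored.

Periodizing $g$ with period $\ell=1+2r$ in both coordinates does not change it on $S-S$. Our operator is therefore a compression of a convolution on the torus of side $\ell$. The Fourier transform of the disc has modulus $2\pi r|J_1(r|\xi|)|/|\xi|$, where $J_1$ is the Bessel function. So the convolution has eigenvalues

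$$
\frac\kappa9\Big\{\frac{2\pi rJ_1(r|\xi|)}{|\xi|}\Big\}^2=4\pi\kappa\rho\,\frac{1-\sin(2r|\xi|)+o(1)}{|\xi|^3},\qquad\xi\in\frac{2\pi}\ell\mathbb Z^2,\quad|\xi|\to\infty.
$$

A lattice cell has diameter less than $9$, so the sine varies on it by at most $18r$. Put $f_r(x)=1-\sin x+19r$. Up to a bounded term, the number of eigenvalues above $y$ is at most

$$
\Big(\frac\ell{2\pi}\Big)^2\big|\{\xi:4\pi\kappa\rho f_r(2r|\xi|)>y|\xi|^3\}\big|
\sim\frac{\ell^2}{4\pi}\Big(\frac{4\pi\kappa\rho}y\Big)^{2/3}\frac1{2\pi}\int_0^{2\pi}f_r^{2/3}
$$

as $y\downarrow0$, by periodic averaging in the radial variable. Since $W(S)=4\pi\kappa\rho/(4\pi)^{3/2}$,

$$
\limsup_l\frac{l^{3/2}\omega_l(S)}{W(S)}\le\ell^3\Big\{\frac1{2\pi}\int_0^{2\pi}f_r^{2/3}\Big\}^{3/2}.
$$

Let $r\downarrow0$. The limit is less than one by strict concavity. $\square$

**Lemma 1.** *If $H$ is supported in a fixed ball and $E\int H^2<\infty$, then*
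$$
\limsup_ll^\beta\lambda_l(H;D)\le C[H]^2,
$$
*where $C$ depends only on the ball and $\alpha$.*

**Lemma 2.** *Under (C1)–(C4), $M_\eta$ has a smooth density $\rho_\eta$. For every region $D\subset\mathbb R^2$,*
$$
\lim_ll^\beta\lambda_l(F_\eta;D)=\mathcal W(\rho_\eta;D).
$$

**Lemma 3.** *Under (C1)–(C4), $\mathcal W(\rho_\eta;D)\to\mathcal W(\kappa\rho;D)$ as $\eta\to0$, for every region $D\subset\mathbb R^2$.*

**Lemma 4.** *Suppose that $E\operatorname{Per}(O;B)<\infty$ for every ball $B$. Let $\partial^*O$ be the reduced boundary and $n$ its normal. Then (C4) holds with $\alpha=1$ and $M=EM_O$, where*
$$
M_O=\tfrac12\int_{\partial^*O}\{\delta_{(s,n(s))}+\delta_{(s,-n(s))}\}\,\mathcal H^1(ds).
$$
*If (C5) also holds, $M$ is absolutely continuous.*

### A.4. Proof of Lemmas

**Proof of Lemma 1.** Let $\Pi_h$ average over the squares of a grid of side $h$. Writing the variance on each square as a double integral gives

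$$
E\|H-\Pi_hH\|^2\le\frac1{2h^2}\int_{|z|\le\sqrt2h}\int\Delta_H(s,z)\,ds\,dz\le C\{[H]^2+o(1)\}h^\alpha.
$$

Only $O(h^{-2})$ squares meet the ball. Hence $\tau_L(H;D)\le C\{[H]^2+o(1)\}L^{-\alpha/2}$. Now use $\lambda_{2L}\le\tau_L/L$. $\square$

**Proof of Lemma 2.** We use the following theorem of Birman and Solomyak (1977); see Ponge (2023) for another proof. Let $A$ be a classical pseudodifferential operator of order $-2\beta$ in the plane, with compactly supported kernel and principal symbol $a_0$. Then its singular values satisfy

$$
\lim_ll^\beta s_l(A)=\Big\{\frac1{8\pi^2}\int_{\mathbb R^2\times\mathbb S}|a_0(s,\theta)|^{1/\beta}ds\,d\theta\Big\}^\beta.\tag{14}
$$

Ellipticity and self-adjointness are not required. Enclosing $1_D$ between smooth cutoffs gives the same formula for $1_DA1_D$, with the integral restricted to the region $D$.

*Step 1: regularity of the increments.* We have $\Delta_{F_\eta}(s,z)=E\Delta_F(as+b,az)$. For $z\ne0$, substituting $x=as+b$ and $y=az$ gives

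$$
r^{-\alpha}\Delta_{F_\eta}(s,rz)=|z|^{-2}\iint\varphi\Big(\frac yz,\,x-\frac{sy}z\Big)\,r^{-\alpha}\Delta_F(x,ry)\,dx\,dy.\tag{15}
$$

The variables $s$ and $z$ now appear only in smooth factors.

Let $(s,z)$ range over a compact subset of $\mathbb C\times(\mathbb C\setminus\{0\})$. Then $y$ ranges over a bounded set, on which $r^{-\alpha}\int\Delta_F(x,ry)dx$ is uniformly bounded. So every $(s,z)$-derivative of (15) is bounded uniformly in $0<r\le1$. By (3) and dominated convergence, (15) converges as $r\downarrow0$ to

$$
\Phi(s,z)=\iint\varphi(a,x-as)\,|z\cdot\bar a\theta'|^\alpha\,da\,M_F(dx,d\theta').
$$

By the Arzelà–Ascoli theorem, all derivatives converge locally uniformly. The function $\Phi$ is homogeneous of degree $\alpha$ in $z$. Therefore $e=\Delta_{F_\eta}-\Phi$ is smooth for $z\ne0$ and satisfies

$$
|\partial_z^ke(s,z)|=o(|z|^{\alpha-|k|})\qquad(z\to0,\ |k|\le3),\tag{16}
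$$

locally uniformly in $s$.

Passing to polar coordinates $\bar a\theta'=r\theta$ gives $\Phi(s,z)=\int|z\cdot\theta|^\alpha\rho_\eta(s,\theta)d\theta$, where

$$
\rho_\eta(s,\theta)=\int\!\!\int_0^\infty\varphi(r\bar\theta\theta',\,x-r\bar\theta\theta's)\,r^{1+\alpha}\,dr\,M_F(dx,d\theta').
$$

This function is smooth and even in $\theta$. The substitution $b=x-as$, for which $ds=|a|^{-2}db$, shows that it is the density of (10).

*Step 2: the main term.* With $d(s)=EF_\eta(s)^2$,

$$
E[F_\eta(s)F_\eta(s')]=\tfrac12d(s)+\tfrac12d(s')-\tfrac12\Phi(s,s'-s)-\tfrac12e(s,s'-s).
$$

The first two terms have rank at most one each. After smooth cutoffs in $s$ and $s'$, the third is the kernel of a classical pseudodifferential operator of order $-2-\alpha=-2\beta$. The identity

$$
|x|^\alpha=\frac2\pi\Gamma(1+\alpha)\sin\frac{\pi\alpha}2\int_0^\infty\frac{1-\cos rx}{r^{1+\alpha}}\,dr
$$

shows that its principal symbol over $D$ is

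$$
4\pi\,\Gamma(1+\alpha)\sin\frac{\pi\alpha}2\;\rho_\eta(s,\xi/|\xi|)\,|\xi|^{-2-\alpha}.
$$

By (14), its singular values on $D$ satisfy $l^\beta s_l\to\mathcal W(\rho_\eta;D)$. By Ky Fan's inequality, it remains to show that the kernel $e(s,s'-s)$ has singular values $o(l^{-\beta})$.

*Step 3: the remainder.* Work on a square containing $D$. Take a smooth $\chi$ equal to one on $|z|\le1$ and zero on $|z|\ge2$. Write $e=e_1+e_2$ with $e_1(s,z)=e(s,z)\chi(z/h)$. By (16) and Schur's test, the operator of $e_1$ has norm $o(h^{2+\alpha})$.

The third $z$-derivatives of $e_2$ are bounded by $\delta(|z|)|z|^{\alpha-3}1\{|z|\ge h\}$, where $\delta$ is bounded and $\delta(r)\to0$ as $r\to0$. Their $L^2$ norms in $(s,s')$ are therefore $o(h^{\alpha-2})$.

In the variable $s'$, project $e_2(s,s'-s)$ onto piecewise quadratic polynomials on squares of side $h$. The resulting operator has rank at most $L\asymp h^{-2}$. By the Poincaré inequality of order three, the error has Hilbert–Schmidt norm $h^3o(h^{\alpha-2})=o(h^{1+\alpha})$.

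The $L$th singular value of an operator is at most $L^{-1/2}$ times its Hilbert–Schmidt norm. Thus the operator of $e$ satisfies

$$
s_{2L}\le o(h^{2+\alpha})+L^{-1/2}o(h^{1+\alpha})=o(L^{-\beta}).\qquad\square
$$

**Proof of Lemma 3.** Decompose $M_F=f\,ds\,d\theta+M^\perp$, where $f=\kappa\rho$ and $M^\perp$ is singular. By (10), there is a corresponding decomposition $\rho_\eta=f_\eta+g_\eta$, with

$$
f_\eta(s,\theta)=E\{|a|^\alpha f(\gamma s,a\theta/|a|)\}\to f\quad\text{in }L^1.
$$

Put $\pi_0=1/\beta<1$. The inequality $|x^{\pi_0}-y^{\pi_0}|\le|x-y|^{\pi_0}$ and Hölder's inequality reduce the claim to $\int_{D\times\mathbb S}g_\eta^{\pi_0}\to0$.

Given $\delta>0$, choose a compact null set $Z$ carrying all but $\delta$ of the mass of $M^\perp$. By (10), $g_\eta$ has bounded total mass, and has mass at most $C\delta$ outside a $C\eta$-neighborhood $Z_\eta$ of $Z$. Hölder's inequality on $Z_\eta$ and on its complement gives

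$$
\int_{D\times\mathbb S}g_\eta^{\pi_0}\le C|Z_\eta|^{1-\pi_0}+C\delta^{\pi_0}.
$$

Since $|Z_\eta|\to0$ and $\delta$ is arbitrary, the claim follows. $\square$

**Proof of Lemma 4.** We use standard facts about sets of finite perimeter (Ambrosio, Fusco and Pallara, 2000). The distributional derivative $D_z1_O$ has variation $|z\cdot n|\,\mathcal H^1$ on $\partial^*O$. The quotient $r^{-1}\{1_O(\cdot+rz)-1_O\}$ is an average of translates of $D_z1_O$, so its absolute value is at most the same average of $|D_z1_O|$.

This bounds $Q_z(O)$ by the perimeter in a larger ball, which gives uniform integrability. Together with lower semicontinuity of variation, it also shows that the absolute quotients converge vaguely to $|D_z1_O|$. Taking expectations by dominated convergence proves (3).

Finally, let $Z\subset\mathbb R^2\times\mathbb S$ be a bounded Borel null set. The random similarity $\gamma$ sends each pair $(s,\theta)$ to a point with a density. By Fubini's theorem, $M_{\gamma O}(Z)=0$ almost surely. Letting $\eta\to0$ and using (C5) gives $M_O(Z)=0$ almost surely. Hence $M(Z)=0$. $\square$
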